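# Identifying the Component DAGs of a Mixture with Arbitrarily Many Components

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unlabeled discrete data from a mixture of causal models, each given by a directed acyclic graph (DAG). We allow any number of components, arbitrary mechanisms and conflicting causal orders. We give a polynomial-time reduction of the component DAGs and prove that it decides when two mixture models contain the same distributions. We then prove that two such models coincide whenever they agree near one of their distributions. Consequently, an open and dense set of distributions in each model identifies its reduced structure: the varying nodes, the edges into these nodes in each separate DAG, and the invariant part up to Markov equivalence. This structure can be estimated consistently, and nothing finer is identifiable. If there are at least two varying nodes and each has an invariant parent of its own, every edge-maximal component DAG is recovered up to Markov equivalence of the invariant part.

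## 1 INTRODUCTION

Data used for causal discovery often come from a population with more than one causal structure. Saeed et al. (2020) modeled such data as a mixture of DAGs in which some mechanisms are invariant and the others vary. Under faithfulness and an ordering assumption, they showed that the FCI algorithm recovers the equivalence class of a union graph, whose bidirected edges reveal some of the varying nodes.

A union graph does not tell us which of its edges are direct effects, or which edges occur together in one subpopulation. Existing methods that answer these questions from observational data restrict the number of components or the form of the mechanisms. The framework of Saeed et al. needs neither restriction. This matters when, for example, every patient has mechanisms of their own.

We determine what a discrete mixture distribution reveals about its component DAGs in this generality. The contributions are the following:

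- We define the *reduced structure* of a mixture, which can be computed in polynomial time and generates the same distributions (Proposition 3.5).
- We prove that two reduced structures generate the same distributions exactly when they differ only by Markov equivalence of their invariant parts. Agreement near a single distribution already forces this (Theorem 3.6).
- We prove that the reduced structure is identifiable, and can be estimated consistently, on an open and dense subset of every model (Theorem 4.2). This can distinguish doubly exponentially many structures that share one union graph (Example 3).

## 2 PRELIMINARIES & RELATED WORK

### 2.1 Graphs and Distributions

All DAGs have the same node set $V$, with $|V|=n$. We write $\mathrm{pa}_D(v)$ for the parents of $v$ in $D$. Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990).

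Each variable takes values in $\mathbb N$. The models below are unaffected by relabeling the values of a node, so we also use tuples as values. In the product $p\otimes r$, each node shows its pair of values from independent draws of $p$ and $r$. A *box* is a product of finite sets of values. Topological statements refer to total variation distance.

### 2.2 Structure Learning from Mixtures

Conditional independence in mixtures of DAGs was studied by Spirtes (1994), Saeed et al. (2020), Strobl (2023) and Varıcı et al. (2024a). It cannot in general distinguish true edges from dependence created by mixing. Varıcı et al. (2024b) therefore use interventions, and recover the union of the true edges.

Another line of work bounds the number of components relative to the size of the observed system (Allman et al., 2009; Anandkumar et al., 2012; Gordon et al., 2023). In particular, Mazaheri et al. (2026) identify a sparse DAG shared by all components. Kumar et al. (2024) instead assume linear Gaussian mechanisms. In our setting the component distributions cannot in general be recovered, and we recover their graphs without them.

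### 2.3 Constraints beyond Conditional Independence

Latent variables impose inequality constraints (Pearl, 1995; Evans, 2012; Finkelstein et al., 2021). For a single DAG with latent variables, Henson et al. (2014) and Evans (2016) gave graph transformations that preserve the model. Our reduction adapts their edge-adding and latent-splitting ideas to families of DAGs. Ansanelli et al. (2026) classified latent-variable models completely on three observed nodes and partially on four. They also point out that such a classification does not by itself select a model from one distribution. The local part of Theorem 3.6 supplies that step for mixtures.

We use "typical" in the topological sense of Boeken et al. (2024), who showed that faithful distributions are open and dense in a DAG model.

## 3 REDUCED STRUCTURE AND DISTRIBUTIONAL EQUIVALENCE

In this section we define the model, remove the features that have no observable effect, and state that all remaining features are determined by the model.

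### 3.1 Mixture Structures

**Definition 3.1 (Mixture Structure).** A *structure* $S=(W,\mathcal D)$ consists of a set $W\subseteq V$ of *varying* nodes and a nonempty set $\mathcal D$ of DAGs. Each *invariant* node $a\in I:=V\setminus W$ has the same parents $\mathrm{pa}(a)$ in all these DAGs. The *invariant graph* $G$ is the DAG on $V$ formed by the edges into $I$. The *model* $M(S)$ consists of all distributions

$$p(x)=\prod_{a\in I}k_a(x_a\mid x_{\mathrm{pa}(a)})\int\prod_{w\in W}k^y_w(x_w\mid x_{\mathrm{pa}_{J(y)}(w)})\,\mu(dy).\tag{1}$$

Here $\mu$ is any probability measure on components $y$, the DAG of component $y$ is $J(y)\in\mathcal D$, and the *mechanisms* $k_a,k_w^y$ are arbitrary conditional distributions.

Finitely supported $\mu$ gives the mixtures of Saeed et al. (2020). The union of the DAGs may have cycles. The following facts are proved in Appendix A.

**Lemma 3.2.**

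(a) For $a\in I$, the variable $X_a$ is independent of the component given $X_{\mathrm{pa}(a)}$. If $p\in M(S)$ and $h(x_a,x_{\mathrm{pa}(a)})\ge0$ satisfies $\mathbb E_p[h\mid X_{\mathrm{pa}(a)}]=1$, then $ph\in M(S)$.

(b) $M(S)$ is closed.

(c) A member of $M(S)$ supported on a box is a finite mixture with deterministic varying mechanisms.

(d) Every member is a limit of finite mixtures on boxes in which all mechanisms are positive and all DAGs have positive weight. If the member is supported on a box, that box can be used throughout.

### 3.2 Pathways and the Reduced Structure

**Definition 3.3 (Signals and Pathways).** A *signal* is a set $\tau\subseteq V$ containing exactly one invariant node, its *source*, and no parent of the source. A DAG $D$ *carries* $\tau$ if every varying node of $\tau$ has a parent in $\tau$. A DAG *covers* $D$ if it carries every signal that $D$ carries.

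A *pathway* of $D$ is a directed path $b\to w_1\to\dots\to w_m$, with $m\ge1$, $b\in I$ and all $w_i\in W$, that has no other edges among its nodes. We also regard it as a signal. It is *common* if every DAG in $\mathcal D$ carries it.

A varying node can sometimes be replaced by an invariant one without changing the model.

**Definition 3.4 (Removable Node).** A node $v\in W$ is *removable* if there is a set $Q\subseteq I$ such that, in every $D\in\mathcal D$:

(a) $\mathrm{pa}_D(v)=Q$, and $v$ has no varying child;

(b) every pathway with source outside $Q$ is common, and each of its varying nodes is a child of every node in $Q$.

We then write $L$ for the set of varying nodes on the pathways in (b), and $E=W\setminus(L\cup\{v\})$.

> **Algorithm 1: Construction of the reduced structure**
>
> **Input:** a structure $(W,\mathcal D)$.
>
> **(1)** In each DAG, delete the edges into $W$ that lie on no pathway.
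>
> **(2)** Merge identical DAGs, and discard each DAG covered by another.
>
> **(3)** If some $v$ is removable, add to every DAG all edges from $E$ to $v$ and from $E\cup\{v\}$ to $L$. Declare $v$ invariant and return to (1).
>
> **(4)** Return the structure.

We call a structure *reduced* if the algorithm leaves it unchanged. The next result is proved in Appendix B.

**Proposition 3.5.** Algorithm 1 runs in time polynomial in $n$ and $|\mathcal D|$, and returns a reduced structure with the same model.

**Example 1.** The running example of Saeed et al. has $W=\{2,3\}$ and two DAGs, with edges $1\to2$ and $4\to3$ respectively. This structure is reduced. So is the structure with one DAG containing both edges, and the two have the same union graph. Suppose $X_1$ and $X_4$ are uniform on $N$ values. Then $\Pr(X_2=X_1,X_3=X_4)$ is at most $1/N$ in the first model and can equal $1$ in the second. ∎

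**Example 2.** Let $W=\{v,w\}$, with one DAG whose edges are $a\to v$, $a\to w$ and $b\to w$. Algorithm 1 removes both varying nodes and returns an ordinary DAG. Now include a second DAG that has $c\to w$ in place of $b\to w$. Then $v$ is no longer removable, because $X_v$ can reveal whether $w$ responds to $b$ or to $c$. ∎

### 3.3 Equivalence

We now state the main structural result.

**Theorem 3.6.** For reduced structures $S=(W,\mathcal D)$ and $S'=(W',\mathcal D')$, the following are equivalent.

(i) $W=W'$, the invariant graphs are Markov equivalent, and there is a bijection $\mathcal D\to\mathcal D'$ that preserves the edges into $W$.

(ii) $M(S)=M(S')$.

(iii) There is an open set $O$ with $M(S)\cap O=M(S')\cap O\neq\emptyset$.

Together with Proposition 3.5, this decides equality of mixture models in polynomial time.

The proof is in Appendix C. The difficulty is that $S$ and $S'$ may disagree about which nodes vary. By Lemma 3.2(a), a model is stable under reweighting an invariant mechanism. We show that such stability at a varying node severely restricts the pathways around it. To read off individual DAGs, we send rarely occurring symbols from a large alphabet along their pathways. A component that lacks a pathway can reproduce its symbol only by guessing.

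## 4 LEARNING FROM UNLABELED DATA

Every distribution belongs to the model of a complete DAG, so identification needs an analogue of faithfulness. Ours excludes distributions that lie in another model only by coincidence.

**Definition 4.1 (Typicality).** A distribution $p\in M(S)$ is *typical for $S$* if every model $M(S')$ that contains $p$ also contains a neighborhood of $p$ in $M(S)$.

**Theorem 4.2 (Identifiability).** For every structure $S$, the typical distributions are open and dense in $M(S)$. Moreover:

(a) If $p$ is typical for $S$ and $p\in M(S')$, then either $M(S')=M(S)$, or $M(S')$ strictly contains $M(S)$ within every sufficiently small neighborhood of $p$. Thus $p$ is typical for only one model, and determines the reduced structure up to Markov equivalence of the invariant graph.

(b) There is an estimator, depending only on $V$, with the following property. For i.i.d. samples from any distribution typical for any $S$, it almost surely returns the reduced structure of $S$, up to this equivalence, for all sufficiently large sample sizes.

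*Proof.* The atypical distributions form the union, over the finitely many structures $S'$, of the boundaries in $M(S)$ of the closed sets $M(S)\cap M(S')$. Each boundary is closed and nowhere dense.

In (a), typicality gives containment near $p$. Equality in some neighborhood gives $M(S)=M(S')$ by Proposition 3.5 and Theorem 3.6. The model determines the reduced structure by the same theorem.

For (b) we use the method of Dembo and Peres (1994). Each typical set is relatively open in a closed set, so it is a countable union of closed sets. List these closed sets, for all models, as $F_1,F_2,\dots$. Given $\ell$ samples, find the first $F_i$ within distance $\ell^{-1/3}$ of the empirical mass function in the supremum norm. Return a reduced structure for its model, or anything if no such set exists.

By the Dvoretzky–Kiefer–Wolfowitz inequality and Borel–Cantelli, the empirical mass function is eventually within $\ell^{-1/3}$ of $p$. Hence the first $F_i$ containing $p$ eventually qualifies. By Scheffé's lemma, the earlier sets are at positive supremum distance from $p$, so they eventually do not. Part (a) shows that the answer is correct. ∎

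By Lemma 3.2(d), the typical distributions include finite mixtures with finite support. By Theorem 3.6, structures with the same reduced form cannot be distinguished by any observational method.

The conclusion is simplest when each varying node has an instrument, such as a genetic variant acting directly on one gene.

**Corollary 4.3.** Suppose $|W|\ge2$. Suppose each $w\in W$ has an invariant parent $z_w$ that is present in every DAG and is never a parent of another varying node. Then a typical distribution determines $W$, the number of edge-maximal DAGs in $\mathcal D$, and each of these DAGs up to Markov equivalence of $G$.

*Proof.* An edge $u\to w$ between varying nodes lies on the pathway $z_u\to u\to w$, which is carried exactly by the DAGs containing that edge. An edge from $I$ to $W$ is itself a pathway. So step (1) deletes nothing, and covering is edge inclusion. No $v$ is removable: for $w\ne v$, the pathway $z_w\to w$ violates Definition 3.4(b), because $z_v\not\to w$. ∎

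**Example 3.** Let every DAG contain the chain $w_1\to\dots\to w_m$ of varying nodes and the edges $z_i\to w_i$. Let each also contain some set of further edges $w_i\to w_j$ with $i+1<j$. All component ancestral graphs in the construction of Saeed et al. are then identical, so all these structures have the same union graph. Corollary 4.3 distinguishes every nonempty antichain of sets of further edges. The number of such antichains is doubly exponential in $m$. ∎

## 5 DISCUSSION

We characterized the causal structure identifiable from a discrete mixture of DAGs with unrestricted heterogeneity. Typically, one unlabeled distribution determines all the DAGs of the reduced structure, even when their causal orders conflict.

The result has three limits. First, typicality is topological and uses unbounded state spaces. On a fixed finite state space, atypical distributions can have positive measure. Second, the estimator is not efficient and has no rate, since the evidence for a pathway may lie in rare values. Third, discreteness matters, because instrumental inequalities can disappear for continuous variables (Gunsilius, 2021). A natural next step is to find separation conditions under which pathways can be tested from moderate samples.

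# APPENDIX

## A Proof of Lemma 3.2

(a) In every component, $k_a$ is the conditional distribution of $X_a$ given its parents. To obtain $ph$, replace $k_a$ by $k_ah$ at parent values of positive probability.

(b) Let a sequence of members converge to $p$. Temporarily allow mechanisms of total mass at most one. These form a compact metrizable space under pointwise convergence. Identify each component with its DAG and mechanisms. Along a subsequence the $k_a$ converge pointwise and $\mu$ converges weakly, so $p$ has the form (1) with such mechanisms. Put the missing mass of each mechanism on $0$. This gives a member $p^+\ge p$, and both have mass one, so $p^+=p$.

(c), (d) Given a box, move the mass that each mechanism places outside it to a fixed value inside it. The result is at least $p$ on the box. It therefore equals $p$ if $p$ is supported there, and tends to $p$ as the box grows. On a box, every mechanism is a mixture of finitely many deterministic ones, which proves (c). For (d), mix each mechanism slightly with the uniform one, and add components of small weight. ∎

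## B Proof of Proposition 3.5

**Signals and pathways.** Suppose $D$ carries $\tau$ and $w\in\tau\cap W$. Following parents within $\tau$ leads from $w$ to the source, and a shortest such path is a pathway. Hence $D$ carries $\tau$ exactly when every varying node of $\tau$ ends a pathway contained in $\tau$.

The pathways ending at $w$ are the minimal carried signals containing $w$, and the carried subsets of a pathway are its initial segments. So the carried signals with a given source determine the pathways with that source, including their edges. Conversely, step (1) does not change the carried signals.

**Steps (1) and (2).** By Lemma 3.2, it suffices to show that a component with deterministic varying mechanisms on $D$ can be realized on any $D'$ covering $D$. Call $x$ a *solution* if it satisfies these mechanisms. There is one solution for each $x_I$.

Suppose two solutions differ at $w\in W$. Tracing back through parents at which they differ gives a directed path from an invariant node through $W$ to $w$. This signal is carried by $D$, hence by $D'$. So the solutions differ at a $D'$-parent of $w$. On solutions, $x_w$ is therefore a function of $x_{\mathrm{pa}_{D'}(w)}$. These functions are mechanisms for $D'$ with the same solutions.

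**Step (3).** The pathways with source outside $Q$ are the same in all DAGs. A pathway from $Q$ that ends in $L$ is a single edge. Thus each $w\in L$ has the same parents in all DAGs. Also, $L$ contains every varying child of a node in $L$. So the nodes of $E$ have all their parents in $Q\cup E$.

The set consisting of $E$, $Q$ and the ancestors of $Q$ is closed under taking parents. It avoids $L\cup\{v\}$, whose nodes are children of all of $Q$. Order this set first, then $v$, then the remaining nodes. All new edges point forward, so the graphs remain acyclic.

No pathway uses a new edge. Indeed, the part before the first new edge would be an old pathway ending in $E\cup\{v\}$, so its source would lie in $Q$. That source is already a parent of the head of the new edge, which a pathway does not allow. Hence adding the edges preserves the model.

Declaring $v$ invariant can only shrink the model. For the reverse inclusion, take a member of the original model as in Lemma 3.2(c), and write $u=(x_Q,x_E,x_v)$. The integral in (1) is

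$$\sum_y\mu(y)\,\mathbf 1[(x_E,x_v)=F^y(x_Q)]\prod_{w\in L}k_w^y$$

for some functions $F^y$. Given $x_Q$, the first two factors define a law $\lambda$ of $(y,x_E,x_v)$. The sum equals

$$\lambda(x_E\mid x_Q)\,\lambda(x_v\mid x_Q,x_E)\sum_y\lambda(y\mid u)\prod_{w\in L}k_w^y .$$

Use the middle factor as the invariant mechanism of $v$. A new component consists of $y\sim\mu$ and independent draws $y_u\sim\lambda(\cdot\mid u)$, one for each $u$. Its DAG is the enlarged $J(y)$. The nodes of $E$ use the mechanisms of $y$. The nodes of $L$ read $u$ and use the mechanisms of $y_u$, which is possible because their parents do not depend on the DAG. This reproduces the distribution.

**Running time.** Every edge from $I$ to $W$ is a pathway. An edge $u\to w$ within $W$ lies on a pathway exactly when some directed path from $I$ through $W$ reaches $u$ and avoids the other parents of $w$. A DAG $D'$ carries all signals of $D$ with source $b$ exactly when, for each $w\in W$, every directed path in $D$ from $b$ through $W$ to $w$ meets $\mathrm{pa}_{D'}(w)$. Thus all steps reduce to reachability. Step (3) is applied at most $n$ times. ∎

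## C Proof of Theorem 3.6

Assume (i). Multiply $\prod_a k_a$ by a positive product distribution on $X_W$. The result factorizes according to $G$, hence according to $G'$, with the same marginal on $W$. So $\prod_a k_a$ is also a product of invariant mechanisms for $G'$. This and symmetry give (ii), which clearly implies (iii).

For the rest of this section assume (iii), and write $M=M(S)$ and $M'=M(S')$. We may take $O$ to be a ball. By Lemma 3.2(d), fix $p^*\in M\cap O$ on a box, with a representation in which every pair $(J,X)=(D,x)$ has positive probability.

When we append coordinates to a variable, we identify $(x_u,0,\dots,0)$ with $x_u$. Appending coordinates that are rarely nonzero is then a small perturbation. Throughout, $\varepsilon>0$ is sufficiently small. Every lemma below also holds with $S$ and $S'$ exchanged.

The proof has four parts. We first study the reweightings that preserve $M$. We then construct distributions that detect pathways, and use them to restrict the varying nodes that can be reweighted. Finally, we compare the two structures.

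### C.1 Reweighting

For $v\notin A$, call $(v,A)$ *free* if $ph\in M$ whenever:

- $p\in M\cap O$ has finite support;
- $h=h(x_v,x_A)\ge0$ and $\mathbb E_p[h\mid X_A]=1$;
- $ph\in O$.

Call $v$ free if some $(v,A)$ is free. By (iii), these notions are the same for $M$ and $M'$. By Lemma 3.2(a), $(a,\mathrm{pa}(a))$ is free for $a\in I$, and $(a,\mathrm{pa}'(a))$ is free for $a\in I'$.

**Lemma C.1 (Intersection).** If $(a,A)$ and $(a,B)$ are free and $v\in A\setminus B$, then $(v,A\cap B)$ is free.

*Proof.* Let $p\in M\cap O$ be positive on a box and supported there. Let $g(x_A)$ satisfy $|g-1|\le\delta$, where $\delta$ is small compared with the distance from $p$ to the complement of $O$.

Append to $X_a$ an independent bit that is $0$ with probability $1-\delta$. Reweight at $(a,A)$ so that this probability becomes $(1-\delta)g(x_A)$. Then reweight at $(a,B)$ by $\mathbf 1[\text{bit}=0]/\Pr(\text{bit}=0\mid X_B)$. All three distributions are within a constant multiple of $\delta$ of $p$. Hence

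$$p\,g/\mathbb E_p[g\mid X_B]\in M.\tag{2}$$

The same holds with $A$ and $B$ exchanged.

Now let $h(x_v,x_{A\cap B})$ satisfy $|h-1|\le\delta$ and $\mathbb E_p[h\mid X_{A\cap B}]=1$. Define

$$g_0=h,\qquad p_i=ph/g_i,\qquad g_{i+1}=\mathbb E_{p_i}[g_i\mid X_{B_i}],$$

where $B_i=B$ for even $i$ and $B_i=A$ for odd $i$. Every $g_i$ satisfies $|g_i-1|\le\delta$, so (2) gives $p_i\in M$ by induction.

We also have $1/g_{i+1}=\mathbb E_{ph}[1/g_i\mid X_{B_i}]$. These are the alternating projections of a Gibbs sampler (Diaconis et al., 2010). By von Neumann's theorem, alternating orthogonal projections converge to the projection onto the intersection of their ranges. On a box, this intersection consists of the functions of $x_{A\cap B}$. Hence $1/g_i\to\mathbb E_{ph}[1/h\mid X_{A\cap B}]=1$, and $ph\in M$ by closedness.

For any positive normalized $h$ with $ph\in O$, divide the segment from $p$ to $ph$ into short steps and apply this argument to each. In the general case, approximate $p$ by positive members $p^{(j)}$ on a fixed box. Approximate $h$ by $h+1/j$, normalized under $p^{(j)}$ given $X_{A\cap B}$, and use closedness again. ∎

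The next lemma places a copy of any finitely supported member of $M$ inside $O$. The cost is a constant that does not depend on the size of its support.

**Lemma C.2 (Embedding).** There is a constant $C$ such that, for every finitely supported $r\in M$:

(a) $r\le Cm'$ pointwise for some finitely supported $m'\in M'$;

(b) if $v\in W$, the pair $(v,A)$ is free, $h(x_v,x_A)\ge0$ and $\mathbb E_r[h\mid X_A]=1$, then $rh\le Cm$ for some $m\in M$.

*Proof.* Write $r$ as a finite mixture with weights $\mu(y)$. Relabel its values so that they are *new*, that is, disjoint from the *old* values of $p^*$. Let the mechanisms of $p^*$ read each new value as a fixed old one. Put $U=\emptyset$ for (a) and $U=A\cup\{v\}$ for (b). Call a parentless invariant node a *root*. Let $\rho(y)$ count the roots that lie in $U$ or are ancestors of $U$ in $J(y)$.

Define $\hat r\in M$ as follows.

- A root uses its mechanism from $r$ with probability $\varepsilon$, and otherwise its mechanism from $p^*$.
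- Any other invariant node uses its mechanism from $r$ if all its parents are new, and otherwise its mechanism from $p^*$.
- For each $y$ there is a component of weight $\mu(y)\varepsilon^{n+1-\rho(y)}$. In it, a varying node uses its mechanism from $y$ if all its parents are new, and otherwise takes a fixed old value.
- The remaining weight goes proportionally to the components of $p^*$.

Then $\hat r\ge(1-\varepsilon)^{n+1}p^*$, so $\hat r\in O$ and hence $\hat r\in M'$. In component $y$, a node is new exactly when all roots among itself and its ancestors are new. Thus $\hat r\ge\varepsilon^{2n+1}r$, which proves (a).

For (b), note that $v$ is always old in the components of $p^*$. The choice of weights therefore gives $\hat r(x_U)=\varepsilon^{n+1}r(x_U)$ whenever all of $x_U$ is new. Extend $h$ by $1$ to the other values of $x_U$. Then $\mathbb E_{\hat r}[h\mid X_A]=1$ and $\hat rh\ge(1-\varepsilon)^{n+1}p^*$. So $\hat rh\in M$, and $\hat rh\ge\varepsilon^{2n+1}rh$. ∎

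### C.2 Distributions That Detect Pathways

For a list $\mathcal T$ of signals, draw independent symbols $Z_\tau$ uniformly from $\{1,\dots,N\}$. Let each node show the symbols of the signals that contain it. We call the resulting law $t_{\mathcal T}$ a *test distribution*. It is a probabilistic version of the relations used by Armstrong (1974) for functional dependencies. If some $D\in\mathcal D$ carries all of $\mathcal T$, then $t_{\mathcal T}\in M$, by copying symbols from parents.

**Lemma C.3 (Tests).** If $t_{\mathcal T}\le cm$ for some $m\in M$ and some $c<N$, then one DAG in $\mathcal D$ carries all of $\mathcal T$.

*Proof.* Write $t=t_{\mathcal T}$ and $m=q\prod_ak_a$, where $q$ is the integral in (1). On its support, $t(x)=\prod_{a\in I}t(x_a)$. Under $t$, each invariant variable is independent of its parents. Gibbs' inequality and then Jensen's inequality give

$$-\log c\le\mathbb E_t\log(m/t)\le\mathbb E_t\log q\le\log\mathbb E_tq.$$

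Suppose $J(y)$ does not carry some $\tau\in\mathcal T$. Choose a varying $w\in\tau$ with no parent in $\tau$. Changing $Z_\tau$ changes $X_w$ but none of its parents, so $\mathbb E_tk_w^y\le1/N$. If this happens for every $y$, then $\mathbb E_tq\le1/N$, contradicting $c<N$. ∎

Tests also reveal whether a mechanism depends on the DAG of the component. Let $\mathcal U$ be a set of signals, and let $\mathcal U(D)$ consist of those carried by $D$. Call $\mathcal U$ *separating* if the sets $\mathcal U(D)$, $D\in\mathcal D$, are pairwise incomparable. Since $S$ is reduced, the set of all signals is separating.

Let $P$ be any finitely supported law of $(J,X)$ with $J\in\mathcal D$. Independently, draw symbols $Z_\sigma$ for $\sigma\in\mathcal U$. Each equals $0$ with probability $1-\varepsilon$, and is otherwise uniform on $\{1,\dots,N\}$. For each $\sigma$, append a coordinate to every node of $\sigma$. The source shows $Z_\sigma$. The other nodes show $Z_\sigma$ if $J$ carries $\sigma$, and $0$ otherwise.

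Write $\tilde X$ for the enlarged variables and $P^{[N]}$ for their law. If $P$ comes from a representation (1), then $P^{[N]}\in M$.

**Lemma C.4 (Labels).** Suppose $\mathcal U$ is separating and $P^{[N]}\in M$ for all $N$. Let $\tau\in\mathcal U$, and let $a\in I$ have no parent among the varying nodes of $\tau$. Then, under $P$, the event that $J$ carries $\tau$ is independent of $X_a$ given $X_{\mathrm{pa}(a)}$.

*Proof.* Take any representation (1) of $P^{[N]}$, and let $\hat J$ be the DAG of its component. The symbols with source $b$ are independent of $(X_b,\tilde X_{\mathrm{pa}(b)})$, so their laws are factors of the mechanism of $b$.

For $\mathcal A\subseteq\mathcal U$, condition on the nonzero symbols being exactly those in $\mathcal A$. This changes only those factors. It therefore preserves the form (1) and the law of $\hat J$.

Say that $\sigma\in\mathcal A$ *passes* if all its nodes show its symbol. In the construction of $P^{[N]}$, this happens exactly when $J$ carries $\sigma$. In the conditioned representation, we claim that

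$$\Pr(\sigma\text{ passes and }\hat J\text{ does not carry }\sigma)\le|\operatorname{supp}P|/N.\tag{3}$$

Fix a component $y$ whose DAG does not carry $\sigma$, and a varying $w\in\sigma$ with no parent in $\sigma$. Each passing configuration arises from a point of $\operatorname{supp}P$ and a choice of symbols. Its probability in this component is at most $N^{-|\mathcal A|}k_w^y$. Summing over $Z_\sigma$ with everything else fixed gives at most $N^{-|\mathcal A|}$. Summing over the remaining choices proves (3).

First take $\mathcal A=\mathcal U$. With probability $P(J=D)$, the passing signals are exactly $\mathcal U(D)$. By (3) and separation, this event implies $\hat J=D$ except with probability $O(1/N)$. So the laws of $\hat J$ and $J$ differ by $O(1/N)$.

Now take $\mathcal A=\{\tau\}$. Up to probability $O(1/N)$, the event that $\tau$ passes is contained in the event that $\hat J$ carries $\tau$. By the previous paragraph, their probabilities differ by $O(1/N)$. Hence the law of $(\mathbf 1[\hat J\text{ carries }\tau],X)$ converges to that of $(\mathbf 1[J\text{ carries }\tau],X)$.

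Under this conditioning, the parents of $a$ show only $X_{\mathrm{pa}(a)}$ and possibly $Z_\tau$, which is independent of $X$. Lemma 3.2(a) therefore makes $\hat J$ independent of $X_a$ given $X_{\mathrm{pa}(a)}$. Letting $N\to\infty$ completes the proof. ∎

### C.3 Free Varying Nodes

Throughout this subsection, $v\in W$ and $(v,A)$ is free.

**Lemma C.5.** Let $D\in\mathcal D$, let $\mathcal T$ be a list of signals, and let $N>2C$. Let $r_0,r_1\in M$ be finitely supported, use only the DAG $D$, and have the same invariant mechanisms. Suppose that $t_{\mathcal T}$ has the same marginal on $A$ as $r_0$, and is obtained by conditioning $r_1$ on an event concerning $(X_v,X_A)$. Then $D$ carries all of $\mathcal T$.

*Proof.* Let $t$ be the test distribution of all signals carried by $D$, and put $s=t_{\mathcal T}\otimes t$. Let $r\in M$ be the equal mixture of $r_0\otimes t$ and $r_1\otimes t$, with the index $0$ or $1$ appended to $X_v$.

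For each $x_A$ with $s(x_A)>0$, let $h$ be the normalized indicator that the index is $1$ and the given event occurs. For other $x_A$, put $h=1$. Since $r(x_A)\ge s(x_A)/2$, we have $rh\ge s/2$. Lemma C.2(b) gives $s\le2Cm$ for some $m\in M$. By Lemma C.3, some DAG covers $D$ and carries $\mathcal T$. Since $S$ is reduced, that DAG is $D$. ∎

**Lemma C.6.** In every $D\in\mathcal D$, the following hold for $a,b\in I$ and $u\in W$.

1. Suppose a directed path from $b$ has a varying second node and ends in $A\cup\{v\}$. If $b$ and $u$ are nonadjacent, then $b,u\in A$.
2. A pathway whose two endpoints lie in $A$ is contained in $A$.
3. If $b\in A$, then $b$ and $v$ are adjacent.
4. If $v\to b$ and $b,u\in A$, then $b$ and $u$ are adjacent.
5. If $a\to v\to b\to u$ and $a,u\in A$, then $a$ and $u$ are adjacent.

*Proof.* We apply Lemma C.5 in each case. Unmentioned nodes are constant. The component supplies a uniform symbol $\xi\in\{1,\dots,N\}$ to all varying nodes. A nonadjacent pair of an invariant and a varying node is a signal that $D$ does not carry. So in cases 1, 3, 4 and 5 we assume that the conclusion fails, and obtain a contradiction by producing a test of that pair.

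1. In $r_1$, let $X_b$ be uniform. The second node computes the flag $\mathbf 1[X_b=\xi]$, which is copied along the path. The node $u$ shows $\xi$, together with the flag if it lies on the path. Define $r_0$ in the same way, but with the flag always $1$. Conditioning $r_1$ on the flag being $1$ gives the test of $\{b,u\}$. Its marginal on $A$ is that of $r_0$ unless both $b$ and $u$ lie in $A$.

2. Let $\tau$ be the pathway. In $r_0$, copy a uniform symbol along $\tau$. In $r_1$, give the nodes of $\tau\cap A$ independent uniform symbols, and condition on their being equal. Then $D$ carries $\tau\cap A$. Minimality of the pathway gives $\tau\cap A=\tau$.

3. In $r_0=r_1$, let $X_b$ and $X_v$ be independent and uniform. Condition on $X_b=X_v$.

4. Let $b$ copy $X_v$ when $X_v\neq0$, and be uniform otherwise. In $r_0$, put $X_v=X_u=\xi$. In $r_1$, put $X_v=0$ and $X_u=\xi$. Condition on $X_b=X_u$.

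5. Use the same mechanism for $b$, and let $X_a$ be uniform. In $r_0$, put $X_v=X_a+\xi$ and $X_u=X_b-\xi$, taking residues in $\{1,\dots,N\}$. Then $X_u=X_a$, and $X_v=X_b$ is uniform and independent of them. If $b\notin A$, take $r_1=r_0$ and condition on $X_v=1$. This gives the test of $\{a,u\}$. If $b\in A$, let $r_1$ have $X_v=0$ and $X_u=\xi$, and condition on $X_a=X_u$. This gives the test of the two signals $\{a,u\}$ and $\{b\}$. ∎

We refer to these statements as Rules 1–5.

**Lemma C.7.** Let $D\in\mathcal D$.

(a) The node $v$ has no varying parent or child.

(b) If a pathway has source $b\notin\mathrm{pa}_D(v)$ and a varying node in $A$, then it is a single edge and $v\to b$.

(c) Every varying node on a pathway with source outside $\mathrm{pa}_D(v)$ is a child of every parent of $v$.

*Proof.* (a) Otherwise, since $S$ is reduced, $v$ lies on a pathway with at least two edges. Its endpoints are nonadjacent, so Rule 1 puts them in $A$. Rule 2 then puts $v$ in $A$, a contradiction.

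(b) Rule 1 with $u=v$ makes $b$ adjacent to $v$, so $v\to b$. If the pathway had at least two edges, Rule 1 would put both of its endpoints in $A$. This contradicts Rule 4.

(c) Let a pathway from $b\notin\mathrm{pa}_D(v)$ end at $w$, and suppose $a\to v$ but $a\not\to w$. By (a), $a$ is invariant and $v$ is not on the pathway.

If $w\to a$, the pathway extends through $a$ to $v$. Rule 1 then makes $b$ adjacent to $v$. This forces $v\to b$ and creates a cycle.

So $a$ and $w$ are nonadjacent. Rule 1, applied to the path $a\to v$, gives $a,w\in A$. By (b) we have $a\to v\to b\to w$, contradicting Rule 5. ∎

**Lemma C.8.** Let $b\to w$ be an edge of $D_1\in\mathcal D$, with $b\in I$ and $w\in W$. Suppose either that $w=v$, or that $w\in A$ and $v\to b$. Then every DAG in $\mathcal D$ contains this edge.

*Proof.* No DAG contains $w\to b$, because that edge would also belong to $D_1$. If $b\in A$, the claim therefore follows from Rule 3 or Rule 4.

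Suppose $b\notin A$ and some DAG lacks the edge. Start from the representation of $p^*$, and append to $X_b$ an independent bit $\beta$ with $\Pr(\beta=1)=\varepsilon$. We append further coordinates to obtain a law $P$ of $(J,X)$, and choose a function $h$.

*Case $w=v$.* Append $f$ to $X_v$. When $J=D_1$, set $f=1+\beta$ with independent probability $\varepsilon$. In all other cases set $f=0$. Let $h$ equal $1$, $0$ and $1/\varepsilon$ when $f$ equals $0$, $1$ and $2$, respectively. Under $Ph$, given $J$ and the parents of $b$, the probability of $\beta=1$ is $\varepsilon(2-\varepsilon)$ if $J=D_1$, and $\varepsilon$ otherwise.

*Case $w\in A$ and $v\to b$.* Append $e=\beta\,\mathbf 1[J=D_1]$ to $X_w$. Append to $X_v$ an independent bit $f$ that is $1$ with probability $\varepsilon$. Let $h=\mathbf 1[f=e]/P(f)$. Under $Ph$, given $J$ and parent values of $b$ with $f=0$, the probability of $\beta=1$ is $0$ if $J=D_1$, and $\varepsilon$ otherwise.

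In both cases $P$ comes from a representation (1), and $\mathbb E_P[h\mid J,X_A]=1$. Thus $(Ph)^{[N]}$ is a reweighting of $P^{[N]}\in M$ at $(v,A)$. Under both laws, $J$ and the original coordinates keep their original distribution, and all appended coordinates vanish with probability $1-O(\varepsilon)$, uniformly in $N$. Both laws therefore lie in $O$, and $(Ph)^{[N]}\in M$.

All values of $J$ have positive probability given the parent values considered above. So $X_b$ depends, given its parents, on whether $J$ carries $\{b,w\}$. This contradicts Lemma C.4, applied with all signals and $a=b$. ∎

**Corollary C.9.**

(a) A pathway that is not common contains no free varying node.

(b) If $v\in W$ and $(v,A)$ is free, then some pathway is not common and has no varying node in $A$.

*Proof.* By Lemma C.7(a), a pathway through a free varying node is a single edge into that node. By Lemma C.8 it is common. This proves (a), and shows that $v$ has the same parents $Q\subseteq I$ in every DAG.

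By Lemma C.7, $v$ satisfies all of Definition 3.4 except possibly the requirement that the pathways with source outside $Q$ be common. Since $S$ is reduced, one of these pathways is not common. By Lemmas C.7(b) and C.8, it has no varying node in $A$. ∎

### C.4 The Main Result

Let $\mathcal U$ consist of the sets that are signals of both $S$ and $S'$, with the same source.

**Step 1: every pathway that is not common belongs to $\mathcal U$.** Let such a pathway of $S$ run from $b$ to $w$. By Corollary C.9(a), its varying nodes are not free, so they lie in $W'$.

In some $D\in\mathcal D$, the nodes $b$ and $w$ are nonadjacent. If the pathway has at least two edges, take its own DAG. Otherwise take a DAG that does not carry it. Let $t$ be the test distribution of all signals carried by $D$. By Lemma C.2(a), $t\le Cm'$ for a finitely supported $m'\in M'$.

Suppose $b\in W'$. Then a component of $S'$ can supply the same uniform symbol to $b$ and $w$, so $m'\otimes t_{\{b,w\}}\in M'$. Apply Lemma C.2(a) in the other direction, with its constant $C'$. This gives $t\otimes t_{\{b,w\}}\le CC'm$ for some $m\in M$. For large $N$, Lemma C.3 yields a DAG that covers $D$ and carries $\{b,w\}$. This is impossible because $S$ is reduced. Hence $b\in I'$.

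Finally, a varying node of the pathway that lay in $\mathrm{pa}'(b)$ would lie in $\mathrm{pa}'(b)\setminus\mathrm{pa}(b)$. It would then be free by Lemma C.1. So the pathway belongs to $\mathcal U$. The same argument applies to $S'$.

**Step 2: the DAGs can be matched.** By Step 1, $\mathcal U$ is separating for both structures. By Lemmas C.2(a) and C.3, each $\mathcal U(D)$ is contained in some $\mathcal U(D')$ with $D'\in\mathcal D'$, and conversely. Two antichains with this property coincide. So there is a bijection $D\mapsto D'$ with $\mathcal U(D)=\mathcal U(D')$.

**Step 3: the varying nodes agree, and so do their invariant children.** Let $v\in W$. We rule out two cases.

- The node $v$ lies in $I'$. Here put $a=v$ and $A=\mathrm{pa}'(v)$.
- The node $v$ lies in $\mathrm{pa}(a)\setminus\mathrm{pa}'(a)$ for some $a\in I\cap I'$. Here put $A=\mathrm{pa}(a)\cap\mathrm{pa}'(a)$.

In both cases $(v,A)$ is free, using Lemma C.1 in the second. Take the pathway $\tau$ from Corollary C.9(b). It belongs to $\mathcal U$ by Step 1. Its varying nodes avoid $A$ and are not free, whereas every node of $\mathrm{pa}'(a)\setminus A$ is free by Lemma C.1. So they avoid $\mathrm{pa}'(a)$.

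In the representation of $p^*$, append a bit to $X_v$. It is $1$ with probability $\varepsilon$ when $J$ carries $\tau$, and is always $0$ otherwise. In the second case, let $a$ append a copy of this bit. For the resulting law $P$, we have $P^{[N]}\in M\cap O\subseteq M'$ for all $N$.

By Step 2, we may regard $J$ as taking values in $\mathcal D'$ without changing $P^{[N]}$. Lemma C.4 for $S'$ then says that $X_a$ is independent of whether $J$ carries $\tau$, given $X_{\mathrm{pa}'(a)}$. This is false. The set $\mathrm{pa}'(a)$ does not contain $v$, both alternatives for $J$ have positive probability given its values, and only one of them allows the bit to be $1$.

By symmetry, $W=W'$ and $\mathrm{pa}(a)\cap W=\mathrm{pa}'(a)\cap W$ for all $a\in I$. The two structures therefore have the same signals, so $\mathcal U$ contains every signal. Matched DAGs thus have the same pathways. Since both structures are reduced, matched DAGs have the same edges into $W$.

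**Step 4: the invariant graphs are Markov equivalent.** Let $U\subseteq V$ contain at most one varying node, and suppose no DAG in $\mathcal D'$ has an edge from $U$ into that node. Let $r$ be finitely supported and Markov to the induced graph $G[U]$, with all other nodes constant. We show that $r$ is Markov to $G'[U]$.

For every $N$ we have $r^{\otimes N}\in M$, so $r^{\otimes N}\le Cm'$ for some $m'\in M'$. In the representation of $m'$, fix the nodes outside $U$ at their constant values and bound their mechanisms by $1$. This gives $r^{\otimes N}\le Cm''$ for a distribution $m''$ Markov to $G'[U]$. Therefore

$$N\Big(\sum_{u\in U}H_r(X_u\mid X_{\mathrm{pa}_{G'[U]}(u)})-H_r(X_U)\Big)\le\mathrm{KL}(r^{\otimes N}\,\|\,m'')\le\log C.$$

The bracket is nonnegative, so it must vanish. This means that $r$ is Markov to $G'[U]$.

If two invariant nodes are adjacent in $G$, apply this to a distribution in which they show the same uniform bit. They must be adjacent in $G'$ as well. With Step 3 and symmetry, the skeletons agree.

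Now let $u\to a\leftarrow b$ be a v-structure of $G$ but not of $G'$. By Step 3, at most one of $u,b$ varies. If, say, $u$ varies, then $u\to a\to b$ in $G'$, and acyclicity excludes edges from $a$ or $b$ into $u$ in every DAG of $\mathcal D'$. So the argument applies to $U=\{u,a,b\}$. Let $X_u$ and $X_b$ be independent uniform bits, and let $X_a$ be their sum modulo $2$. This distribution is Markov to $G[U]$ but not to $G'[U]$, a contradiction. By symmetry, the v-structures agree.

Steps 3 and 4 give (i), which completes the proof. ∎
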